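\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\gen}{\mathrm{gen}}
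\newcommand{\rf}{\mathrm{ref}}
\newcommand{\ant}{\mathrm{ant}}

\title{Learning Mean-Field Controls over Long Horizons:\\ A Separation between Backward Induction and Joint Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two ways of fitting entropy-regularised mean-field controls to $n$ sample paths of an uncontrolled environment over $T$ periods: backward induction from reference states, as proposed by Baros, Cohen and Reisinger, and joint minimisation of the same penalised cost. Consider a Markov problem on a compact state space whose optimal control is representable, non-degenerate and pathwise stable, with coefficients that are smooth near it. Given a smooth activation, a sufficiently confining prior and reference states with densities bounded below, we prove that backward induction converges to the optimal control. No convexity is needed, the horizon enters only through a term $n^{-1}\log T$, and the rate approaches $n^{-1}$ as the smoothness increases; the constants depend on the dimension. Joint training behaves differently. For fully actuated problems with additive noise of bounded density and rectified power activations, its in-sample cost falls to the anticipative value, within any prescribed tolerance, at every sufficiently small regularisation strength once $T$ exceeds a multiple of $\log n$. On an explicit scalar problem, backward induction reaches a fixed out-of-sample accuracy with $O(\log T)$ paths, whereas joint training with small regularisation needs exponentially many in $T$.
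\end{abstract}

\section{Introduction}

\subsection{Motivation}

A controller who cannot influence prices, demand or weather can replay any candidate strategy on recorded scenarios, and choose the one which would have done best. This avoids modelling the environment, but \citet{overlearn} showed that it has a characteristic defect. A sufficiently flexible feedback control recognises which scenario it is in, and acts on that scenario's future. Its in-sample cost is then that of an anticipative controller. They call this \emph{overlearning}.

\citet{bcr} proposed a remedy with two ingredients. Each period's control is a mean-field neural network, penalised by the relative entropy of its parameter distribution. The networks are fitted one at a time, backwards, from the states visited by a reference control. They call the result the \emph{Gibbs vector}, and under a convexity hypothesis they bound its generalisation error by a multiple of $n^{-1}$.

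Two basic questions remain. The first is whether the method learns the optimal control from a number of paths which stays moderate over long horizons. As \citep[Remark 8]{bcr} points out, a small generalisation error does not imply near-optimality. Moreover, the constant in their bound is built from products over all periods, although their experiment with $T=50$ shows no such deterioration.

The second question is which ingredient prevents overlearning. It is natural to credit the penalty, and to regard backward induction as a convenient way of minimising the total penalised cost. Indeed, \citep[Section 5.1]{bcr} identifies the Gibbs vector with the minimiser of that total.

We answer the first question positively for problems with a stable, non-degenerate optimal control. For the second, we show that over long horizons the penalty alone does not prevent overlearning, even in a problem which backward induction solves almost perfectly.

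\subsection{Current Literature}

\emph{Joint training} of all periods on sample paths is the method of \citet{hanE} and \citet{deephedging}. For controls of bounded complexity, uniform convergence bounds are given by \citet{overlearn} and, for random feature controls, by \citet{rfnn}. The overlearning theorem of \citep{overlearn} concerns the opposite limit, in which the complexity of the controls tends to infinity for a fixed sample. Our negative result holds with the complexity per period bounded independently of $n$ and $T$.

\emph{Backward fitting of controls} goes back at least to \citet{psdp}. \citet{hure} analyse a neural version, assuming a bounded transition density; their estimation error grows geometrically with the number of periods. Error estimates for neural feedbacks with degenerate diffusions appear in \citet{boka}. Guarantees which are polynomial in $T$ typically assume that the class contains a best response to each of its own continuations, and that the reference law dominates the optimal state law. If the class is only known to contain the optimal control, errors can be amplified exponentially in $T$ even under such domination (\citet{kls}). The entropy-regularised analysis of \citep{bcr}, which builds on \citet{aminian}, is the closest work to ours. We know of no earlier result giving convergence of this scheme to the optimal control with constants independent of the horizon.

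Our positive result combines several known ideas. We use the performance difference identity (\citet{kakade}). That errors in the continuation act only at second order is the reason for the Newton-type convergence of policy iteration (\citet{puterman}), and underlies the fast statistical rates of \citet{duan}; see also \citet{wbg}. That closeness of derivatives preserves incremental stability is used in imitation learning by \citet{tasil}. Here the stability of the learned controls is neither assumed nor enforced. It is proved along the induction, together with the statistical estimate which depends on it.

Our negative result uses the fact that \emph{chaotic systems can be steered} by very small perturbations (\citet{targeting}), and can be made to carry messages (\citet{hayes}). Related constructions show that the capacity of recurrent networks grows with the input length (\citet{koiran}; \citet{pour}). In our setting the given system need not be chaotic. The learner can make it so, at a bounded penalty per period.

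\subsection{Main Contributions}

Write $\lambda$ for the regularisation strength and $d$ for the state dimension. Throughout, the state space is compact and the coefficients are bounded and Lipschitz. We prove the following.

\begin{itemize}
\item \emph{Backward induction learns the optimal control, uniformly in the horizon} (Theorem \ref{thm:backward}). Suppose the problem is Markov and smooth near an optimal control which is representable, non-degenerate and pathwise stable. Suppose also that the reference states have densities bounded below, and that the penalty controls $k\ge d+3$ derivatives. With high probability, the excess cost per period of the Gibbs vector is $O(\lambda^{2k/(2k+d)})$ for all small
\[
\lambda\gtrsim n^{-k/(k+d)}\log n+n^{-1}\log T .
\]
Its generalisation error obeys the same bound, up to the failure probability. The same paths are used in every period, and the constants do not depend on $T$.

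\item \emph{Joint training overlearns at a logarithmic horizon} (Theorem \ref{thm:joint} and Corollary \ref{cor:threshold}). Suppose the controller can choose the next state up to additive noise of bounded density, and that the penalty is bounded on some ball of smooth functions of each radius. For small $\lambda$ and $T\gtrsim\log n$, the in-sample cost of every joint minimiser is at most the anticipative value plus a prescribed tolerance. For polynomial potentials the critical horizon has order $\log n/\log(1/\lambda)$, with a matching converse (Proposition \ref{prop:short}).

\item \emph{The two schemes can be doubly exponentially far apart} (Theorem \ref{thm:separation}). In a scalar problem with one feedback action and one open-loop action, backward induction has excess cost below $1/50$ with $O(\log T)$ paths. Joint training with any sufficiently small $\lambda$ needs $e^{cT}$ paths.

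\item \emph{Stability cannot be dropped} (Proposition \ref{prop:unstable}). In a problem satisfying all the other hypotheses of Theorem \ref{thm:backward}, the Gibbs vector itself overlearns once $T\gtrsim\log n$.
\end{itemize}

These results are statistical. We do not bound the cost of solving the training problems, and our constants depend on $d$. Our hypotheses neither contain nor are contained in those of \citep{bcr}, and we do not contradict their generalisation theorem for convex problems.

Section \ref{sec:problem} formulates the two schemes. Section \ref{sec:backward} treats backward induction, Section \ref{sec:joint} treats joint training, and Section \ref{sec:examples} gives the two examples. Auxiliary estimates are proved in the appendices.

\section{Problem Formulation}\label{sec:problem}

\subsection{Controls and Sample Paths}

The environment is a process $Z=(Z_0,\dots,Z_T)$ with unknown law, generating a filtration $(\cF_t)$. The state $X_t=(Y_t,S_t)$ takes values in a compact convex set $\cX=\cY\times\mathcal{S}\subset\R^d$ with non-empty interior. The component $S_t$ is a given function of $Z_t$, and may be absent. The controlled component $Y_t\in\cY\subset\R^p$ starts from a function of $Z_0$ and evolves by
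\[
Y_{t+1}=h_t(X_t,U_t,Z_{t+1}),\qquad U_t\in\R^q .
\]
Period $t$ costs $c_t(X_t,U_t,Z_{t+1})$; any terminal cost is included in $c_{T-1}$. One constant $L\ge1$ serves in all our assumptions, the first of which is in force throughout.

\begin{assumption}\label{ass:basic}
The functions $h_t$ and $c_t$ are known and measurable, and are $L$-Lipschitz in $(x,u)$ for each $z$. Moreover, $h_t$ takes values in $\cY$ and $\abs{c_t}\le L$.
\end{assumption}

Given feedback controls $u=(u_t)_{t<T}$, take $U_t=u_t(X_t)$ and define
\[
\ell(u,Z):=\frac1T\sum_{t=0}^{T-1}c_t(X_t,U_t,Z_{t+1}),\qquad J(u):=\E[\ell(u,Z)],\qquad J_n(u):=\E_n[\ell(u,Z)].
\]
Here $\E_n$ is the average over independent copies $Z^{(1)},\dots,Z^{(n)}$ of $Z$. Let $J^*$ be the infimum of the expected cost per period over all adapted controls. For a control $\hat u$ computed from the sample, the \emph{excess cost} is $J(\hat u)-J^*$. The \emph{generalisation error} is
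\[
\gen(\hat u):=\E\big[J(\hat u)-J_n(\hat u)\big],
\]
where this expectation is over the sample.

\begin{example}\label{ex:stock}
Let $\cX=\cY=[-2,2]$, let $\Pi$ be the projection onto $[-1,1]$, and set
\[
X_{t+1}=\Pi(X_t+U_t)+\xi_{t+1},\qquad c_t=X_{t+1}^2 .
\]
The $\xi_t$ are uniform on $[-1,1]$, $X_0$ is uniform on $[-2,2]$, and all are independent. The optimal feedback is $u_t^*(x)=-x$, and $J^*=1/3$. A controller who knows $\xi_{t+1}$ in advance pays nothing.
\end{example}

\subsection{Mean-Field Controls and Their Penalty}

A probability measure $m$ on parameters $\theta=(a,w,b)\in\R^q\times\R^d\times\R$ defines a control and a penalty,
\[
u_m(x):=\int a\,\varsigma(w\cdot x+b)\,m(\dd\theta),\qquad \Omega(m):=\mathrm{KL}(m\Vert\gamma),\qquad \gamma(\dd\theta)\propto e^{-\Gamma(\theta)}\dd\theta .
\]
We only consider $m$ with $\Omega(m)<\infty$. Write $\norm{f}_k$ for the largest essential supremum of the derivatives of $f$ of orders $0,\dots,k$. Thus $\norm{\cdot}_0$ is the supremum norm.

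Our proofs use just two properties of this parametrisation. They apply to any family of controls $(u_m)$ with a penalty $\Omega\ge0$ which has the property in question and satisfies $\inf\Omega=0$.

\begin{definition}
The penalty is \emph{$k$-smoothing} if $\norm{u_m}_k\le L(1+\Omega(m))$ for all $m$. It is \emph{$N$-rich} if there is a finite non-decreasing function $\cK$ such that every $f:\cX\to\R^q$ with $\norm{f}_N<\infty$ equals $u_m$ for some $m$ with $\Omega(m)\le\cK(\norm{f}_N)$.
\end{definition}

\begin{lemma}\label{lem:networks}
Let $k\ge1$, and let $\Gamma$ be continuous with $\Gamma(\theta)/\abs{\theta}^{k+1}\to\infty$ as $\abs{\theta}\to\infty$.
\begin{enumerate}[i.]
\item If $\varsigma^{(k-1)}$ is Lipschitz, then the relative entropy is $k$-smoothing for some $L$.
\item If $\varsigma(s)=\max(s,0)^k$, then it is also $N$-rich, with $N=k+d+2$ and
\[
\cK(M)=C+\sup_{\abs{\theta}\le C(1+M)}\Gamma(\theta)
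\]
for some constant $C$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:networks}. In particular, $\varsigma=\tanh$ together with the potential $\abs{\theta}^2+\epsilon e^{\abs{\theta}}$ suggested in \citep{bcr} is $k$-smoothing for every $k$.

\subsection{Two Training Schemes}

Fix $\lambda>0$; this is $\sigma^2/(2\beta^2)$ in the notation of \citep{bcr}. Fix also $\cF_t$-measurable reference states $X_t^{\rf}=(Y_t^{\rf},S_t)$, for instance those visited by a reference control. Any randomisation used to produce them is included in $Z$.

For a feedback $f$ and later feedbacks $\pi=(u_r)_{r>t}$, let $\widehat Q_t(f,\pi,Z)$ be the sum of the costs in periods $t,\dots,T-1$ when we start from $X_t^{\rf}$, use $f$ at time $t$, and use $\pi$ afterwards.

A \emph{Gibbs vector} is a sequence $\hat u_t=u_{\hat m_t}$ such that, successively for $t=T-1,\dots,0$, the measure $\hat m_t$ minimises
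\begin{equation}\label{eq:backward}
m\mapsto\E_n\big[\widehat Q_t(u_m,(\hat u_r)_{r>t},Z)\big]+\lambda\,\Omega(m).
\end{equation}
A \emph{joint minimiser} is a sequence which minimises
\begin{equation}\label{eq:joint}
(m_t)_{t<T}\mapsto F_n(m):=J_n\big((u_{m_t})_{t<T}\big)+\frac{\lambda}{T}\sum_{t=0}^{T-1}\Omega(m_t).
\end{equation}
In both definitions we allow the infimum to be missed by $\lambda$, so existence is automatic and uniqueness is not required. Our high-probability statements hold for all such choices at once. Statements about $\gen$ hold for any measurable choice.

From now on $C$ may change from line to line. It depends only on $\cX$, $q$ and the constants $L,\rho,k,N$ of the assumptions, unless we say otherwise. It never depends on $n$, $T$ or $\lambda$.

\section{Convergence of the Gibbs Vector}\label{sec:backward}

\begin{assumption}\label{ass:backward}
\leavevmode
\begin{enumerate}[i.]
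\item The conditional law of $Z_{t+1}$ given $\cF_t$ is given by a kernel depending only on $S_t$.
\item There are controls $u_t^*=u_{m_t^*}$, with $\Omega(m_t^*)\le L$, having the properties below. Starting from $V_T:=0$, we define for $x=(y,s)$
\begin{gather*}
Q_t(x,u):=\E\big[c_t(x,u,Z_{t+1})+V_{t+1}(h_t(x,u,Z_{t+1}),S_{t+1})\,\big|\,S_t=s\big],\\
V_t(x):=Q_t(x,u_t^*(x)),\qquad A_t(x,u):=Q_t(x,u)-V_t(x).
\end{gather*}
\item $A_t(x,u)\ge L^{-1}\min\{\abs{u-u_t^*(x)}^2,1\}$ for all $x$ and $u$.
\item Where $\abs{u-u_t^*(x)}\le1/L$, the functions $h_t$ and $c_t$ are three times continuously differentiable in $(y,u)$, with derivatives bounded by $L$.
\item There is $\rho\in(0,1)$ such that any two solutions controlled by $u^*$, started at time $t$ from $(y,s)$ and $(y',s)$ and driven by the same environment path, satisfy
\[
\abs{Y_r-Y_r'}\le L\rho^{r-t}\abs{y-y'},\qquad r\ge t.
\]
\item The law of each $X_t^{\rf}$ is at least $L^{-1}$ times Lebesgue measure on $\cX$.
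\end{enumerate}
\end{assumption}

By (i), any adapted control started from an $\cF_t$-measurable state $X_t=(Y_t,S_t)$ satisfies
\begin{equation}\label{eq:pdl}
\E\Big[\sum_{r\ge t}c_r(X_r,U_r,Z_{r+1})\Big]=\E[V_t(X_t)]+\sum_{r\ge t}\E[A_r(X_r,U_r)].
\end{equation}
Hence (iii) implies that $u^*$ is optimal among adapted controls.

\begin{remark}
Some comments on Assumption \ref{ass:backward} are in order.
\begin{itemize}
\item For a stationary linear--quadratic regulator, (iii) corresponds to positivity of the Hessian in the action, and (v) to stability of the optimal gain.
\item Only the optimal control is assumed to be stable. The class may contain chaotic controls, and $\widehat Q_t$ need not be convex.
\item Only the optimal control is assumed to be representable. For the networks of Lemma \ref{lem:networks}(ii), a uniform bound on $\norm{u_t^*}_N$ suffices.
\item No transition density or density ratio is assumed. The noise may be degenerate, and the law of the controlled state may be singular with respect to the reference law.
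\end{itemize}
\end{remark}

For $n\ge2$ and $\delta\in(0,\frac12]$, set
\[
\varepsilon_n:=n^{-k/(k+d)}\log n+\frac{\log(T/\delta)}{n},\qquad \vartheta:=\frac{2k}{2k+d}.
\]

\begin{theorem}\label{thm:backward}
Suppose Assumption \ref{ass:backward} holds and the penalty is $k$-smoothing, with $k\ge d+3$. There are positive constants $C,C_*,\lambda_0$, independent of $n$, $T$ and $\delta$, with the following property. If $C_*\varepsilon_n\le\lambda\le\lambda_0$, then with probability at least $1-\delta$ every Gibbs vector satisfies
\[
\max_t\norm{\hat u_t-u_t^*}_{L^2(\cX)}^2\le C\lambda,\qquad \max_t\norm{\hat u_t-u_t^*}_0^2\le C\lambda^{\vartheta},\qquad J(\hat u)-J^*\le C\lambda^{\vartheta}.
\]
Moreover, $\abs{\gen(\hat u)}\le C(\lambda^{\vartheta}+\delta)$.
\end{theorem}

Each stage controls its own error only in $L^2$, and passing from $L^2$ to a bound on derivatives loses a power. However, the error in the continuation enters the preceding stage at second order. The proof shows that this gain exceeds the loss.

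\begin{proof}
Let $\omega_0$ and $\rho_1$ be as in Lemma \ref{lem:stable}. Set
\[
K_0:=2L+4,\qquad B_0:=4L(L+2),\qquad M_0:=L(1+K_0),
\]
and
\[
\cN_r:=\{f:\norm{f}_k\le M_0,\ \norm{f-u_r^*}_1\le\omega_0\}.
\]
Note that $u_r^*\in\cN_r$. For a feedback $f$ and $\pi=(u_r)_{r>t}$ with $u_r\in\cN_r$, define
\begin{align*}
D_t(f,\pi)&:=\widehat Q_t(f,\pi,Z)-\widehat Q_t(u_t^*,\pi,Z),& G_t(f)&:=\min\{\abs{(f-u_t^*)(X_t^{\rf})},1\},\\
b_t(f)&:=\E[G_t(f)^2],& \omega(\pi)&:=\max_{r>t}\norm{u_r-u_r^*}_1,
\end{align*}
with $\omega(\pi):=0$ when $t=T-1$. Expectations of these quantities are over a fresh path, with $f$ and $\pi$ held fixed.

\medskip\noindent\emph{Step 1: the population objective.}
Let $X$ and $X'$ be the two trajectories appearing in $D_t(f,\pi)$. Since $\cY$ and $c_t$ are bounded, their costs in period $t$ and their states at time $t+1$ differ by at most $CG_t(f)$. Lemma \ref{lem:stable}(i) then gives
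\begin{equation}\label{eq:decay}
\abs{Y_r-Y_r'}\le C\rho_1^{r-t}G_t(f)\quad(r>t),\qquad\text{and so}\qquad \abs{D_t(f,\pi)}\le CG_t(f).
\end{equation}
Write $a_r(x):=A_r(x,u_r(x))$. Applying \eqref{eq:pdl} to both trajectories,
\[
\E[D_t(f,\pi)]=\E\big[A_t(X_t^{\rf},f(X_t^{\rf}))\big]+\sum_{r>t}\E[a_r(X_r)-a_r(X_r')].
\]
By Lemma \ref{lem:stable}(ii), each $a_r$ is $C\omega(\pi)^2$-Lipschitz in $y$. Using Assumption \ref{ass:backward}(iii), \eqref{eq:decay} and Young's inequality,
\begin{equation}\label{eq:population}
\E[D_t(f,\pi)]\ge\frac{b_t(f)}{L}-C\omega(\pi)^2\sqrt{b_t(f)}\ge\frac{b_t(f)}{2L}-C\omega(\pi)^4 .
\end{equation}

\medskip\noindent\emph{Step 2: a deviation bound, uniform over stable continuations.}
We claim that, with probability at least $1-\delta$, for all $t$, all $f$ with $\norm{f}_k<\infty$ and all $\pi$ as above,
\begin{equation}\label{eq:deviation}
\E_n[D_t(f,\pi)]\ge\E[D_t(f,\pi)]-\frac{b_t(f)}{4L}-C(1+\norm{f}_k)\varepsilon_n .
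\end{equation}
Put $\zeta:=n^{-k/(k+d)}$, and choose an integer $j\le C\log n$ with $\rho_1^j\le\zeta$. Fix $t$ and $M=2^i$ with $i\ge0$.

Any subset of $\{f:\norm{f}_k\le M\}$ contains a $\zeta$-net for $\norm{\cdot}_0$ whose cardinality has logarithm at most $C(M/\zeta)^{d/k}$ \citep[Theorem 2.7.1]{vdvw}. Given $(f,\pi)$ with $\norm{f}_k\le M$, form $(f',\pi')$ as follows. Replace $f$ by a nearest point in such a net. For $t<r\le t+j$, replace $u_r$ by a nearest point in a net of $\cN_r$. For $r>t+j$, replace $u_r$ by $u_r^*$. Since $d\le k$, the logarithm of the number of resulting pairs is at most $CM\zeta^{-d/k}\log n$.

By \eqref{eq:decay}, the periods after $t+j$ contribute at most $C\zeta$ to either $D_t(f,\pi)$ or $D_t(f',\pi')$. By Lemma \ref{lem:stable}(i), the contribution of each earlier period changes by at most $C\zeta$. Thus, on every path,
\begin{equation}\label{eq:net}
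\abs{D_t(f,\pi)-D_t(f',\pi')}\le C\zeta\log n\le C\varepsilon_n,
\qquad\text{and}\qquad \abs{b_t(f)-b_t(f')}\le2\zeta .
\end{equation}
Again by \eqref{eq:decay}, $D_t(f',\pi')$ is bounded by $C$ and has second moment at most $Cb_t(f')$. Bernstein's inequality shows that, with probability at least $1-e^{-\tau}$,
\[
(\E-\E_n)[D_t(f',\pi')]\le C\sqrt{\frac{b_t(f')\tau}{n}}+\frac{C\tau}{n}\le\frac{b_t(f')}{4L}+\frac{C\tau}{n}.
\]
Take $\tau$ to be the logarithm of the number of pairs plus $\log(2^{i+1}T/\delta)$. As $\zeta^{-d/k}/n=\zeta$, we have $\tau/n\le CM\varepsilon_n$. A union bound over the pairs, $t$ and $i$, followed by \eqref{eq:net}, proves \eqref{eq:deviation}.

\medskip\noindent\emph{Step 3: backward induction.}
On the event \eqref{eq:deviation}, we show for $t=T-1,\dots,0$ that
\begin{equation}\label{eq:induction}
\Omega(\hat m_t)\le K_0,\qquad b_t(\hat u_t)\le B_0\lambda .
\end{equation}
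First we record what \eqref{eq:induction} implies. It gives $\norm{\hat u_t}_k\le M_0$, so $g_t:=\hat u_t-u_t^*$ satisfies $\norm{g_t}_k\le2M_0$. By Assumption \ref{ass:backward}(vi),
\[
\norm{g_t}_{L^2(\cX)}^2\le4LM_0^2\,b_t(\hat u_t)\le C\lambda .
\]
Lemma \ref{lem:interp} then yields
\begin{equation}\label{eq:upgrade}
\norm{g_t}_0\le C\lambda^{\vartheta/2},\qquad \norm{g_t}_1\le C\lambda^{\vartheta_1/2},\qquad\text{where }\vartheta_1:=\frac{2k-2}{2k+d}>\frac12 .
\end{equation}
In particular $\hat u_t\in\cN_t$, provided $\lambda_0$ is small.

Now suppose \eqref{eq:induction} holds at all times after $t$, and let $\pi=(\hat u_r)_{r>t}$. Comparing $\hat m_t$ with $m_t^*$ in \eqref{eq:backward} gives
\[
\E_n[D_t(\hat u_t,\pi)]+\lambda\Omega(\hat m_t)\le\lambda(L+1).
\]
We insert \eqref{eq:population}, \eqref{eq:deviation}, the bound $\omega(\pi)\le C\lambda^{\vartheta_1/2}$ and the smoothing property, to obtain
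\[
\frac{b_t(\hat u_t)}{4L}+\lambda\Omega(\hat m_t)\le\lambda(L+1)+C_1\lambda^{2\vartheta_1}+C_2\varepsilon_n\big(1+\Omega(\hat m_t)\big).
\]
Here $C_1$ and $C_2$ do not depend on $t$, $T$, $C_*$ or $\lambda_0$. Since $2\vartheta_1>1$, we may choose $\lambda_0\le1$ so that $C_1\lambda^{2\vartheta_1}\le\lambda/2$ for all $\lambda\le\lambda_0$. Choose also $C_*=\max(2C_2,1)$. Then
\[
\frac{b_t(\hat u_t)}{4L}+\frac\lambda2\,\Omega(\hat m_t)\le\lambda(L+2),
\]
which is \eqref{eq:induction} at time $t$.

The first two claims follow. The third follows from \eqref{eq:pdl}, because $A_t(x,\hat u_t(x))\le C\norm{g_t}_0^2$ for every $x$ by Lemma \ref{lem:stable}(ii).

\medskip\noindent\emph{Step 4: the generalisation error.}
Let $\kappa=C\lambda^{\vartheta/2}$ be the deterministic bound in \eqref{eq:upgrade}, and set
\[
\cN_r':=\{f\in\cN_r:\norm{f-u_r^*}_0\le\kappa\}.
\]
For $u$ with $u_r\in\cN_r'$ for all $r$, let $\Delta_t(u)$ be the cost of period $t$ under $u$ minus its cost under $u^*$, both started from $X_0$. Lemma \ref{lem:stable}(i) gives $\abs{\Delta_t(u)}\le C\kappa$.

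Replace $u_r$ by $u_r^*$ for $r<t-j$, and by a nearest point in a $\zeta$-net of $\cN_r'$ for $t-j\le r\le t$. By the same lemma, this changes $\Delta_t(u)$ by at most $C\zeta$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$,
\[
\abs{(\E-\E_n)[\Delta_t(u)]}\le C\kappa\sqrt{\varepsilon_n}+C\zeta\le C\lambda^{\vartheta}
\]
for all such $u$ and all $t$. Averaging over $t$, we find that
\[
\abs[\big]{(J-J_n)(\hat u)-(J-J_n)(u^*)}\le C\lambda^{\vartheta}
\]
with probability at least $1-2\delta$. The left-hand side never exceeds $4L$, and $(J-J_n)(u^*)$ has mean zero. This proves the last claim.
\end{proof}

\begin{remark}
Since $k/(k+d)>\frac12$, the scaling $\lambda\propto n^{-1/2}$ of \citep{bcr} is admissible for large $n$, fixed $\delta$ and all $T\le e^{c\sqrt n}$, with $c>0$ small.

Smaller values of $\lambda$ do better. Suppose the penalty is $k$-smoothing for every $k$, with $L$ depending on $k$. Fix $a\in(0,\frac12)$, and take $\lambda=n^{-1+a}$, $\delta=1/n$ and $k$ large. The expected excess cost and the generalisation error are then both $O(n^{-1+2a})$, uniformly over $T\le\exp(n^{a/2})$.
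\end{remark}

\section{Overlearning under Joint Training}\label{sec:joint}

In \eqref{eq:backward}, the control at time $t$ is trained on states which the earlier controls cannot alter. In \eqref{eq:joint}, an early control can write information into the state for later controls to read. We now show that this is cheap enough to defeat the penalty.

\begin{assumption}\label{ass:joint}
There are maps $\psi_t:\cX\times[-1,1]^p\to\R^q$ with $\norm{\psi_t}_N\le L$, and an adapted process $\xi$ with values in $[-L,L]^p$, such that
\[
h_t(x,\psi_t(x,v),Z_{t+1})=v+\xi_{t+1}\qquad\text{for all }x\in\cX,\ v\in[-1,1]^p .
\]
Each coordinate of $\xi_{t+1}$ has a conditional density given $\cF_t$ which is bounded by $L$.
\end{assumption}

This is what we mean by full actuation. We call $v$ the \emph{position} chosen by the controller. Let $\ell^{\ant}(Z)$ be the least cost per period on the path $Z$ over all sequences of positions, chosen with knowledge of the whole path. The \emph{anticipative value} is $J^{\ant}:=\E[\ell^{\ant}(Z)]$. Example \ref{ex:stock} satisfies Assumption \ref{ass:joint} with $\psi_t(x,v)=v-x$, and has $J^{\ant}=0$.

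The next lemma shows that, under a fixed oscillating feedback, a very small change in the initial position can select all later positions.

\begin{lemma}\label{lem:steer}
Let $\xi_1,\dots,\xi_T$ be adapted random variables in $[-L,L]$, whose conditional densities given the past are bounded by $L$. For $\eta>0$, consider the recursion
\[
v_t=\sin\big((v_{t-1}+\xi_t)/\eta\big).
\]
There is $\eta_0>0$, depending only on $L$, such that for $\eta\le\eta_0$, $\alpha\in(0,1]$ and $j\ge1$ the following holds with probability at least $1-\alpha^{-1/2}\eta^{j/4}$. For every sequence $(w_t)$ in $[-1,1]$ there is $v_0\in[-\alpha,\alpha]$ with
\[
\abs{v_t-w_t}\le2\pi\eta\qquad\text{for all }j+2\le t\le T.
\]
\end{lemma}

\begin{proof}
We may assume $T\ge j+2$ and $\eta_0\le1/(20\pi)$. Let $I_t$ be the interval of values taken by $v_t$ as $v_0$ ranges over $[-\alpha,\alpha]$. Let $\bar v_t$ be the solution with $\bar v_0=0$, and put $\varphi_t:=(\bar v_{t-1}+\xi_t)/\eta$. Writing $\abs{I}$ for length, Lemma \ref{lem:sine} gives
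\[
\abs{I_t}\ge\frac{\abs{\cos\varphi_t}}{12\eta}\abs{I_{t-1}}\quad\text{if }\abs{I_{t-1}}\le\eta,\qquad\qquad \abs{I_t}\ge\frac1{10}\quad\text{otherwise}.
\]
If $\abs{I_t}\ge1/10$, then $(I_t+\xi_{t+1})/\eta$ contains a full period of the sine. Hence $I_{t+1}$ and all later intervals equal $[-1,1]$.

It follows that $I_{j+2}=[-1,1]$ unless $\abs{I_t}\le\eta$ for all $t\le j$. In that case
\[
\prod_{t=1}^j\abs{\cos\varphi_t}^{-1/2}\ge(2\alpha)^{1/2}(12\eta)^{-j/2}.
\]
The function $\abs{\cos}^{-1/2}$ is periodic and integrable over a period. By the assumptions on $\xi_t$, each factor above therefore has conditional expectation at most some $C_0=C_0(L)$. Markov's inequality bounds the probability of the exceptional case by
\[
\alpha^{-1/2}(12C_0^2\eta)^{j/2}\le\alpha^{-1/2}\eta^{j/4},
\]
provided $12C_0^2\eta_0^{1/2}\le1$.

Suppose now that $I_{j+2}=[-1,1]$. Choose closed intervals $W_t\subset[-1,1]$ of length $2\pi\eta$ containing $w_t$. The map $v\mapsto\sin((v+\xi_{t+1})/\eta)$ sends $W_t$ onto $[-1,1]$. Starting from any $v_T\in W_T$, we can therefore choose preimages $v_t\in W_t$ for $t=T-1,\dots,j+2$. Finally, $v_{j+2}\in I_{j+2}$ is attained from some $v_0\in[-\alpha,\alpha]$.
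\end{proof}

\begin{theorem}\label{thm:joint}
Suppose Assumption \ref{ass:joint} holds and the penalty is $N$-rich. There are $C,\eta_0>0$ such that, for all $n,T\ge1$, $\lambda>0$, $\eta\in(0,\eta_0]$ and $\delta\in(0,\frac12]$, with probability at least $1-\delta$,
\[
\inf_mF_n(m)\le\E_n[\ell^{\ant}(Z)]+R,
\]
where
\[
R:=C\Big(\eta+\frac1T+\frac{\log(n/\delta)}{T\log(1/\eta)}\Big)+\lambda\,\cK(C\eta^{-N}).
\]
Consequently, every joint minimiser satisfies
\[
\gen(\hat u)\ge J^*-J^{\ant}-R-\lambda-2L\delta .
\]
\end{theorem}

\begin{proof}
Set
\[
\bar n:=\frac{(L+p)n}{\delta},\qquad \alpha:=\bar n^{-3N},\qquad j:=\Big\lceil\frac{(6N+8)\log\bar n}{\log(1/\eta)}\Big\rceil,
\]
so that $\alpha^{-1/2}\eta^{j/4}\le\bar n^{-2}$. Let $\chi:\R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Let $z_i$ be the first coordinate of $\xi_1^{(i)}$. For vectors $v^{(i)}\in[-\alpha,\alpha]^p$ to be chosen, define
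\begin{equation}\label{eq:bump}
\Xi(x):=\sum_{i=1}^nv^{(i)}\chi\big(\bar n^3(y_1-z_i)\big),
\end{equation}
where $y_1$ is the first coordinate of $y$. We will use the controls
\[
u_0(x)=\psi_0(x,0),\qquad u_1(x)=\psi_1(x,\Xi(x)),\qquad u_t(x)=\psi_t\big(x,\sin(y/\eta)\big)\quad(t\ge2),
\]
with the sine applied to each coordinate. Only $u_1$ depends on the sample.

Except with probability $Ln^2\bar n^{-3}$, the points $z_i$ are at least $\bar n^{-3}$ apart. The summands in \eqref{eq:bump} then have disjoint supports, so $\Xi$ takes values in $[-1,1]^p$ and $\norm{\Xi}_N\le C\alpha\bar n^{3N}=C$. Hence $\norm{u_t}_N\le C\eta^{-N}$ for every $t$. By richness, $u_t=u_{m_t}$ for some $m_t$ with $\Omega(m_t)\le\cK(C\eta^{-N})$.

On the $i$-th path we have $Y_1=\xi_1^{(i)}$, so the position chosen at time $1$ is $v^{(i)}$. From then on, each coordinate of the position follows the recursion of Lemma \ref{lem:steer}, with time shifted by one. Except with probability $pn\bar n^{-2}$, the conclusion of that lemma holds for all coordinates of all $n$ paths. The two exceptional probabilities sum to at most $\delta$.

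For each path, take as targets a sequence of positions attaining $\ell^{\ant}(Z^{(i)})$, and let the lemma determine $v^{(i)}$. For $t\ge j+4$, both the state and the position are then within $C\eta$ of their anticipative counterparts. Since $c_t$ and $\psi_t$ are Lipschitz, so is the cost of period $t$. Each of the first $j+4$ periods costs at most $2L$ more than its counterpart. Therefore
\[
\ell(u,Z^{(i)})\le\ell^{\ant}(Z^{(i)})+C\eta+\frac{2L(j+4)}{T}\qquad\text{for every }i,
\]
which proves the first claim.

For the second, a joint minimiser has $J_n(\hat u)\le\inf F_n+\lambda$. On the exceptional event we use $J_n(\hat u)\le\E_n[\ell^{\ant}]+2L$ instead. Take expectations, and note that $J(\hat u)\ge J^*$.
\end{proof}

\subsection{The Critical Horizon}

\begin{corollary}\label{cor:threshold}
Under the hypotheses of Theorem \ref{thm:joint}, every joint minimiser has the following properties.
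\begin{enumerate}[i.]
\item For each $\epsilon>0$ there are $\lambda_\epsilon,C_\epsilon>0$ such that $\gen(\hat u)\ge J^*-J^{\ant}-\epsilon$ whenever $\lambda\le\lambda_\epsilon$ and $T\ge C_\epsilon\log(2n)$.
\item If $\cK$ grows at most polynomially, there are $a,C>0$, depending also on $\cK$, such that for all small $\lambda$
\[
\gen(\hat u)\ge J^*-J^{\ant}-C\Big(\lambda^a+\frac1T+\frac{\log n}{T\log(1/\lambda)}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), choose $\eta$ and $\delta$ small, then $\lambda_\epsilon$ small and $C_\epsilon$ large. For (ii), suppose $\cK(M)\le C(1+M)^{\mu}$. Take $a=1/(N\mu+1)$, $\eta=\lambda^a$ and $\delta=\lambda$.
\end{proof}

Part (ii) applies to the networks of Lemma \ref{lem:networks}(ii) with a polynomial potential. With $\lambda=n^{-1/2}$ it gives
\[
\liminf_{n\to\infty}\gen(\hat u)\ge J^*-J^{\ant}-C/T .
\]
In Example \ref{ex:stock}, joint training with this scaling thus overlearns at a sufficiently large \emph{fixed} horizon, however many paths are available.

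The following converse shows that $\log n/\log(1/\lambda)$ is the correct order for the critical horizon in (ii).

\begin{proposition}\label{prop:short}
Suppose the penalty is $1$-smoothing and $\lambda\le1$. With probability at least $1-\delta$, every joint minimiser satisfies
\[
\abs{J(\hat u)-J_n(\hat u)}\le(C/\lambda)^{(d+2)T}n^{-1/(d+2)}+C\sqrt{\log(2/\delta)/n}.
\]
In particular, the first term is at most $n^{-1/(2d+4)}$ when $T\log(C/\lambda)\le\log n/(2(d+2)^2)$.
\end{proposition}

\begin{proof}
Comparison with a control of bounded penalty gives $\sum_t\Omega(\hat m_t)\le CT/\lambda$. Hence $\hat u$ belongs to the deterministic class of $u$ for which the numbers $l_t:=1+\norm{u_t}_1$ satisfy $\sum_tl_t\le CT/\lambda$.

For such $u$, the closed loop in period $t$ is $Cl_t$-Lipschitz, with $Cl_t\ge1$. By the inequality of arithmetic and geometric means, the product of these constants over any set of periods is at most $(C/\lambda)^T$. Changing every $u_t$ by at most $\zeta$ in supremum norm therefore changes $\ell(u,Z)$ by at most $(C/\lambda)^{2T}\zeta$.

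The class has a $\zeta$-net whose cardinality has logarithm at most
\[
CT\big(CT/(\lambda\zeta)\big)^d\le(C/\lambda)^{(d+1)T}\zeta^{-d}.
\]
Apply Hoeffding's inequality on this net, with $\zeta=n^{-1/(d+2)}$.
\end{proof}

\section{Two Examples}\label{sec:examples}

In this section $d=1$, $\varsigma(s)=\max(s,0)^4$ and $\Gamma(\theta)=\abs{\theta}^{10}$. By Lemma \ref{lem:networks}, the relative entropy is $4$-smoothing and $7$-rich, so both of our main theorems are available.

\subsection{Separating the Two Schemes}

A large generalisation error shows that the in-sample cost is misleading. It also leads to bad decisions when some commitment is made on the strength of that cost.

To Example \ref{ex:stock} we add a second action $e_t\in\R$, an exposure which is fixed in advance for each period. Writing $\bar e_t$ for its projection onto $[-\frac12,\frac12]$, we replace the cost by
\begin{equation}\label{eq:exposure}
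c_t=(1+\bar e_t)X_{t+1}^2-\tfrac13\bar e_t+\bar e_t^{\,2}.
\end{equation}
The control in period $t$ is a pair $(u_m,e)$, with $e$ independent of the state, and its penalty is $\mathrm{KL}(m\Vert\gamma)+e^2$. This penalty is again $4$-smoothing. The reference control starts from $X_0$ and plays $U_t=\pm3$ according to independent fair coins.

\begin{theorem}\label{thm:separation}
For this problem there are positive constants $C,C_*,\lambda_0$ such that the following hold for all $T\ge1$, $n\ge2$ and $\delta\in(0,\frac12]$.
\begin{enumerate}[i.]
\item If $C_*\varepsilon_n\le\lambda\le\lambda_0$, where $\varepsilon_n=n^{-4/5}\log n+n^{-1}\log(T/\delta)$, then with probability at least $1-\delta$ every Gibbs vector satisfies $J(\hat u)-J^*\le C\lambda^{8/9}$.
\item If $0<\lambda\le\lambda_0$ and $T\ge C\log(n/\delta)$, then with probability at least $1-\delta$ every joint minimiser satisfies $J(\hat u)-J^*\ge1/50$.
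\end{enumerate}
\end{theorem}

\begin{proof}
(i) We check Assumption \ref{ass:backward} for the control $u^*(x)=-x$, $e^*=0$, which is representable by Lemma \ref{lem:networks}(ii). Its value functions are constant. As $\E[\xi_t]=0$ and $\E[\xi_t^2]=\frac13$,
\begin{equation}\label{eq:advantage}
A_t(x,(u,e))=(1+\bar e)\,\Pi(x+u)^2+\bar e^{\,2}\ge\tfrac14\min\{(x+u)^2+e^2,1\}.
\end{equation}
Both projections are inactive near the optimal action, so the coefficients are smooth there. The optimal closed loop is $X_{t+1}=\xi_{t+1}$, which is stable. Under the reference control, $\Pi(X_t+U_t)=\pm1$, so every reference state is uniform on $[-2,2]$. Theorem \ref{thm:backward} now applies, with $k=4$.

(ii) Rewrite \eqref{eq:exposure} as
\[
c_t=(1+\bar e_t)X_{t+1}^2+\big(\bar e_t-\tfrac16\big)^2-\tfrac1{36}.
\]
If we freeze $e_t=\frac16$, we obtain a problem satisfying Assumption \ref{ass:joint}, with $\ell^{\ant}=-\frac1{36}$. By Theorem \ref{thm:joint}, with probability at least $1-\delta$, every joint minimiser of the full problem has
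\[
\frac1T\sum_t\big(\bar e_t-\tfrac16\big)^2-\frac1{36}\le J_n(\hat u)\le-\frac1{36}+R+2\lambda .
\]
Choosing $\eta$ small, then $\lambda_0$ small and $C$ large, we ensure that $R+2\lambda\le1/1600$. By \eqref{eq:pdl}, \eqref{eq:advantage} and the triangle inequality,
\[
J(\hat u)-J^*\ge\frac1T\sum_t\bar e_t^{\,2}\ge\Big(\frac16-\frac1{40}\Big)^2\ge\frac1{50}.\qedhere
\]
\end{proof}

For fixed $\delta$, part (i) gives excess cost below $1/50$ once $n$ exceeds a multiple of $\log(2T)$. By part (ii), joint training with $\lambda\le\lambda_0$ does not achieve this until $n>\delta e^{T/C}$. In particular, the solutions of \eqref{eq:backward} and \eqref{eq:joint} cannot be identified in general.

\subsection{An Unstable Optimal Control}

We finally show that Assumption \ref{ass:backward}(v) cannot be removed. Take $X_0$ and $\xi$ as in Example \ref{ex:stock}, and fix $\eta$ such that $1/(\pi\eta)$ is an integer. Let
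\begin{align*}
X_1&=\Pi(U_0)+\xi_1,& c_0&=\min(U_0^2,1),\\
X_{t+1}&=\sin(X_t/\eta)+\xi_{t+1},& c_t&=\min(U_t^2,1)+X_{t+1}^2\qquad(t\ge1).
\end{align*}
Take $X_0^{\rf}=X_0$, and let the later reference states be independent and uniform on $[-2,2]$.

The mean of $\sin^2((v+\xi_t)/\eta)$ is $\frac12$ for every $v$. Hence $u^*=0$, $A_t(x,u)=\min(u^2,1)$ and $J^*=\frac56(1-\frac1T)$. Assumption \ref{ass:basic} and all parts of Assumption \ref{ass:backward} other than (v) hold, with constants independent of $T$.

\begin{proposition}\label{prop:unstable}
For sufficiently small $\eta$, there are positive constants $C,C_*,\lambda_0$ with the following property. If $C_*\varepsilon_n\le\lambda\le\lambda_0$ and $T\ge C\log(n/\delta)$, then with probability at least $1-2\delta$ every Gibbs vector satisfies $J(\hat u)-J_n(\hat u)\ge\frac12$.
\end{proposition}

\begin{proof}
For $t\ge1$, the action affects only the term $\min(U_t^2,1)$. These stages therefore coincide, up to additive constants, with those of the problem with cost $\min(u^2,1)$ and $h_t\equiv0$. Theorem \ref{thm:backward} applies to that problem. With probability at least $1-\delta$, it gives $\norm{\hat u_t}_0^2\le C\lambda^{8/9}$ for all $t\ge1$.

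At time $0$, the objective \eqref{eq:backward} is $TJ_n+\lambda\Omega$. Compare $\hat u_0$ with the function \eqref{eq:bump}, taking $z_i=X_0^{(i)}$ and choosing $v^{(i)}$ by Lemma \ref{lem:steer} with targets $w_t=-\xi_{t+1}^{(i)}$. As in the proof of Theorem \ref{thm:joint}, with probability at least $1-\delta$ this function has penalty at most $C$, and yields $\abs{X_{t+1}}\le2\pi\eta$ on every path for $t\ge j+2$. Thus
\[
J_n(\hat u)\le4\pi^2\eta^2+C\lambda^{8/9}+\frac{C\log(n/\delta)}{T}.
\]
Since $J(\hat u)\ge\frac56(1-\frac1T)$, the claim follows.
\end{proof}

\begin{remark}
Theorem \ref{thm:joint} concerns global minimisers over exactly represented mean-field controls. It does not assert that gradient descent at a given width finds them. We also leave open whether Theorem \ref{thm:backward} holds with constants polynomial in $d$, or when the optimal control is stable only on average.
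\end{remark}

\appendix

\section{Auxiliary Estimates}

\begin{lemma}\label{lem:stable}
Under the hypotheses of Theorem \ref{thm:backward}, there are $\omega_0\in(0,1/L]$, $\rho_1\in(0,1)$ and $C$ with the following properties. Let $(u_r)_{r\ge t}$ and $(u_r')_{r\ge t}$ be continuously differentiable feedbacks, each within $\omega_0$ of $u_r^*$ in $\norm{\cdot}_1$.
\begin{enumerate}[i.]
\item The corresponding solutions, started at time $t$ from $(y,s)$ and $(y',s)$ and driven by the same path, satisfy
\[
\abs{Y_r-Y_r'}\le C\rho_1^{r-t}\abs{y-y'}+C\sum_{t\le i<r}\rho_1^{r-i}\norm{u_i-u_i'}_0 .
\]
\item The function $a_r(x):=A_r(x,u_r(x))$ satisfies $0\le a_r\le C\norm{u_r-u_r^*}_0^2$, and is Lipschitz in $y$ with constant $C\norm{u_r-u_r^*}_1^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $k\ge4$, each $u_r^*$ is three times continuously differentiable, with derivatives bounded by $C$. Fix an environment path, and write
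\[
H_r^u(y):=h_r\big((y,S_r),u_r(y,S_r),Z_{r+1}\big).
\]
Let $H_r^*$ be this map for $u=u^*$.

(i) By Assumption \ref{ass:backward}(iv), $\norm{H_r^*}_3\le C$ and $\norm{H_r^u-H_r^*}_1\le C\omega_0$. Choose $j_0$ with $L\rho^{j_0}\le\frac14$. Over $j_0$ consecutive periods, the solutions under $u$ and $u^*$ from a common initial point stay within $C\omega_0$ of each other. By the chain rule, their Jacobians differ by at most $C\omega_0$ as well.

The Jacobian under $u^*$ has norm at most $\frac14$, by Assumption \ref{ass:backward}(v). For small $\omega_0$, the Jacobian under $u$ therefore has norm at most $\frac12$. As $\cY$ is convex, the flow of $u$ from time $t$ to time $r$ is $C\rho_1^{r-t}$-Lipschitz, with $\rho_1=2^{-1/j_0}$.

This applies also to every sequence which takes some of its entries from $u$ and the rest from $u'$. Exchanging the entries one at a time gives the claim.

(ii) Let $Y_r(y)$ be the optimal flow started at time $t$, so that $\abs{DY_r}\le L\rho^{r-t}$. For $i=2,3$ we have
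\[
D^iY_{r+1}=DH_r^*(Y_r)\,D^iY_r+R_r^i,
\]
where
\[
\abs{R_r^2}\le C\abs{DY_r}^2,\qquad \abs{R_r^3}\le C\big(\abs{DY_r}^3+\abs{DY_r}\abs{D^2Y_r}\big).
\]
Solving these linear recursions with the help of Assumption \ref{ass:backward}(v) gives
\[
\abs{D^iY_r}\le C(1+r-t)^{i-1}\rho^{r-t},\qquad i=1,2,3,
\]
which is summable in $r$.

Now $V_t(y,s)$ is the expected sum of the costs along this flow, under a law which does not depend on $y$. Its derivatives in $y$ of orders one to three are therefore bounded by $C$, uniformly in $t$ and $T$. Consequently,
\[
B(y,g):=A_r\big((y,s),u_r^*(y,s)+g\big)
\]
has derivatives of orders one to three bounded by $C$ on $\cY\times\{\abs{g}\le1/L\}$.

Since $B\ge0$ and $B(y,0)=0$, we have $\nabla_gB(y,0)=0$ for all $y$. Differentiating these identities in $y$ gives $\nabla_yB(y,0)=0$ and $\nabla_g\nabla_yB(y,0)=0$. Taylor's theorem yields
\[
B\le C\abs{g}^2,\qquad \abs{\nabla_gB}\le C\abs{g},\qquad \abs{\nabla_yB}\le C\abs{g}^2 .
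\]
Substituting $g=(u_r-u_r^*)(y,s)$ and using the chain rule completes the proof.
\end{proof}

The next estimate is a case of the Gagliardo--Nirenberg inequality.

\begin{lemma}\label{lem:interp}
Let $k\ge2$ and $i\in\{0,1\}$. If $\norm{g}_k\le C$, then
\[
\norm{g}_i\le C'\norm{g}_{L^2(\cX)}^{(2k-2i)/(2k+d)},
\]
where $C'$ depends only on $C$, $k$, $q$ and $\cX$.
\end{lemma}

\begin{proof}
Fix $x\in\cX$ and $w\in(0,1]$. On the set $x+w(\cX-x)\subset\cX$, the function $g$ differs from its Taylor polynomial of degree $k-1$ at $x$ by at most a multiple of $w^k$. All norms on polynomials of this degree on $\cX$ are equivalent. After rescaling, this gives
\[
\abs{D^ig(x)}\le C'\big(w^{-i-d/2}\norm{g}_{L^2(\cX)}+w^{k-i}\big).
\]
Take $w=\min\{1,\norm{g}_{L^2(\cX)}^{1/(k+d/2)}\}$.
\end{proof}

\begin{lemma}\label{lem:sine}
Let $I$ be a closed interval and let $\varphi\in I$. If $\abs{I}\le1$, then $\abs{\sin(I)}\ge\abs{I}\abs{\cos\varphi}/12$. If $\abs{I}\ge1$, then $\abs{\sin(I)}\ge1/10$.
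\end{lemma}

\begin{proof}
Put $\Delta(s):=\sin(\varphi+s)-\sin\varphi$. Choose $s=\pm\abs{I}/2$ so that $\varphi+s\in I$. The identity
\[
2\big(1+\cos(s/2)\big)\Delta(s/2)-\Delta(s)=2\sin(s/2)\cos\varphi
\]
gives $5\abs{\sin(I)}\ge2\sin(\abs{I}/4)\abs{\cos\varphi}$ when $\abs{I}\le1$. This implies the first claim.

For the second, let $\varphi$ be the midpoint of a subinterval of length one. The first and second central differences of the sine at $\varphi$ show that
\[
\abs{\sin(I)}\ge\max\big\{2\sin(\tfrac12)\abs{\cos\varphi},\ (1-\cos\tfrac12)\abs{\sin\varphi}\big\}\ge\tfrac1{10}.\qedhere
\]
\end{proof}

\section{Properties of the Relative Entropy Penalty}\label{app:networks}

\begin{proof}[Proof of Lemma \ref{lem:networks}]
Constants in this proof may depend on $\varsigma$ and $\Gamma$.

(i) For $i\le k$ we have $\abs{\varsigma^{(i)}(s)}\le C(1+\abs{s})^{k-i}$ almost everywhere. The neuron $x\mapsto a\varsigma(w\cdot x+b)$ therefore has $\norm{\cdot}_k$-norm at most $C(1+\abs{\theta})^{k+1}$. The Donsker--Varadhan inequality gives
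\[
\int(1+\abs{\theta})^{k+1}m(\dd\theta)\le\mathrm{KL}(m\Vert\gamma)+\log\int e^{(1+\abs{\theta})^{k+1}}\gamma(\dd\theta).
\]
The last term is finite, by the growth of $\Gamma$.

(ii) We use the usual Fourier representation by ridge splines (compare \citet{klusowski}), arranged so that the parameter measure has a bounded density.

Let $\norm{f}_N\le M$. By the extension theorem for Lipschitz domains \citep[Chapter VI]{stein}, we may regard $f$ as a function on $\R^d$, supported in a fixed ball, with $\norm{f}_N\le CM$. Its Fourier transform then satisfies $\abs{\hat f(\xi)}\le CM(1+\abs{\xi})^{-N}$.

Fourier inversion in polar coordinates expresses $f(x)$ as the average, over unit vectors $e$, of $p_e(e\cdot x)$, where
\[
p_e(s):=c_d\,\mathrm{Re}\int_0^\infty\hat f(\tau e)\,\exp(\mathrm{i}\tau s)\,\tau^{d-1}\,\dd\tau
\]
and $c_d$ is a normalising constant. Since $N=k+d+2$, the derivatives of $p_e$ up to order $k+1$ are continuous and bounded by $CM$.

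Put $B:=2\max_{x\in\cX}\abs{x}$. Let $\chi_0$ be a smooth function which equals one on $[-B,B]$ and is supported in $[-B-1,B+1]$. For $1\le\abs{w}\le2$, set
\[
P_w(s):=\chi_0(s)\,p_{w/\abs{w}}(s/\abs{w}).
\]
For $x\in\cX$, Taylor's formula gives
\[
p_{w/\abs{w}}\big(w\cdot x/\abs{w}\big)=P_w(w\cdot x)=\frac1{k!}\int_{-B-1}^{B+1}P_w^{(k+1)}(-b)\,\varsigma(w\cdot x+b)\,\dd b .
\]
Hence $f(x)=\E[\Psi(w,b)\,\varsigma(w\cdot x+b)]$ on $\cX$, where $(w,b)$ is uniform on $\{1\le\abs{w}\le2\}\times[-B-1,B+1]$ and $\abs{\Psi}\le CM$.

Let $a$ be $\Psi(w,b)$ plus an independent uniform point of the unit ball of $\R^q$, and let $m$ be the law of $(a,w,b)$. Then $u_m=f$ on $\cX$. The density of $m$ is bounded by $C$ and supported in $\{\abs{\theta}\le C(1+M)\}$, so
\[
\mathrm{KL}(m\Vert\gamma)\le C+\sup_{\abs{\theta}\le C(1+M)}\Gamma(\theta).\qedhere
\]
\end{proof}

\end{document}
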